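# Queue Feedback Can Erase the Benefit of Shared Links in Online Shortest Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing over $N$ fixed routes in a known network with $d$ links. Link weights are independent Gaussians with unknown means, and only end-to-end costs are observed. The benchmark is a genie that minimizes mean cost plus current backlog in every slot. When the backlogs are exogenous, shared links reduce the regret over $n$ slots from order $\sqrt{Nn}$ to order $\sqrt{dn\log N}$, up to logarithms in $n$. We prove that this gain can disappear when the backlogs react to the realized weights. For large $d$, $d\log^2d\le N\le d^{5/4}/\sqrt{\log d}$ and $n\ge d^8$, we construct a list of routes and a queue rule under which every algorithm has worst-case regret $\Omega(\sqrt{Nn})$. Treating the routes as unrelated is then optimal up to a factor $O(\sqrt{\log n})$. The rule is designed adversarially, but it is known to the learner, is not given the link means, and keeps every backlog in $\{0,1\}$. We also construct networks in which all paths are allowed and the regret exceeds $\sqrt{dn\log N}$ by a power of $d$, or by $\exp(\Omega(\sqrt{\log d}))$ with only $O(\log d)$ hops.

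## I. Introduction

A network usually has many more routes than links. Learning to route is feasible because a measurement of one route also carries information about the routes that overlap with it. Once congestion is taken into account, however, the preferred route changes with the queues, and the queues are driven by the same random link states that the learner measures. The learner therefore does not fully control which routes it samples.

Amar and Cohen [1] formulated this problem. They measure regret against a genie that knows the mean costs, sees the same queues as the learner, and re-optimizes in every slot. They argue that this moving benchmark makes the problem fundamentally different from learning a single shortest path. We ask whether it is also statistically harder, and in particular whether the dependence between routes remains useful.

### A. Routing with Queue Information

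Backpressure routing [2] attains maximal throughput. Ying et al. [3] combined it with shortest path routing by letting the source minimize a weighted sum of path length and backlog. The Queue UCB (QUCB) rule of [1] replaces the unknown cost in this sum by a confidence bound, with one estimate for each path of a barycentric spanner. The forwarding condition in [1] involves the current link weight, so the queues there depend on the measurement noise. Chadaga and Modiano [4] study total cost with per-link observations, and obtain regret $O(\sqrt n\log n)$ on a fixed network. Our concern is the dependence on the network size under end-to-end observations.

### B. Learning with Shared Links and Adaptively Collected Data

Awerbuch and Kleinberg [5] and Liu and Zhao [6] used the linearity of route costs to obtain regret polynomial in $d$. If the available actions vary over time but are fixed in advance, the methods of Auer [7] and Chu et al. [8] attain regret $\sqrt{dn}$ up to logarithmic factors. If they are chosen adaptively, optimism gives $\tilde O(d\sqrt n)$ [9]. Foster and Rakhlin [10] asked whether adaptivity has a real price.

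The closest work is that of Jin [11], who showed that it does. With polynomially many actions per round, and at least $d$ of them, the minimax regret is $d^{3/4}\sqrt n$ up to logarithms. The adversary in that lower bound repeatedly draws new feature vectors from a continuous distribution, and correlates one of them with the learner's estimation error. Queues cannot do this, because the routes are fixed before the first packet is sent. To our knowledge, it was open whether adaptivity can raise the regret substantially above $\sqrt{dn\log N}$ for a fixed set of $N$ actions.

Adaptive data collection is also known to hinder linear regression [12]–[14]. Those results concern estimation error, and do not bound the regret of a learner that chooses its own measurements.

### C. Main Results

In terms of construction, we introduce a queue rule called Selective Closing (SC). It offers the routes in blocks, according to a public schedule, and occasionally makes a link permanently busy. These links are selected according to the error in their estimated costs. The resulting survivorship bias cancels the information that the current routes carry about later ones.

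In terms of performance, we prove the following for Gaussian link weights and horizons $n\ge d^8$.

1. For large $d$ and $d\log^2d\le N\le d^{5/4}/\sqrt{\log d}$, the worst-case regret over lists of $N$ routes on $d$ links is $\sqrt{Nn}$, up to a factor $O(\sqrt{\log n})$. A QUCB-type rule with a separate estimate for every route attains this rate. At the upper end of the range the regret is $d^{5/8}\sqrt n$, against $\sqrt{dn}$ for exogenous queues, up to logarithms.
2. A gap remains when every path is allowed. Some networks with $O(\log d)$ hops and at most $d^3$ paths force regret $e^{c\sqrt{\log d}}\sqrt{dn}$. Some deeper networks force regret $d^{1/80}\sqrt{dn\log N}$.

These are worst-case statements over queue rules. We do not claim that ordinary backpressure dynamics produce the hard instances.

Several ingredients are borrowed. Blocks with one hidden good action, analyzed through a Gaussian posterior, appear in [11], and the bound within one block is that of [16]. Bias caused by informative drop-out is classical in statistics [15]. Our networks rest on low-rank approximations of the identity matrix, obtained from random signs (see [17]) and from inclusion–exclusion (compare [18]). The new step is a closing rule that removes the approximation error from the learner's data, block after block, while closing few links in total.

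### D. Organization

Section II gives the model. Section III describes the SC rule, and Section IV states the regret bounds. Section V constructs the networks, and Section VI concludes. The remaining proofs are in the Appendix.

## II. System Model and Problem Statement

Let $G=(V,E)$ be a directed acyclic graph with $d$ links, where parallel links are allowed. A single flow may use a known set $\mathcal P$ of $N$ source–destination routes, each with $H$ links. We identify a route with its incidence vector $p\in\{0,1\}^E$. The link weights $w_e(t)\sim\mathcal N(\theta_e,1/H)$ are independent across links and slots, and $\theta\in[0,1]^E$ is unknown.

In slot $t=1,\dots,n$, the source sees the backlog vector $Q(t)\in\{0,1\}^E$ and selects $p_t\in\mathcal P$. It then observes the route cost $C(t)=p_t\cdot w(t)$, which has mean $p_t\cdot\theta$ and variance one. As in [1], the genie faces the same backlogs, and the regret is

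$$
R_n=\mathbb E\sum_{t=1}^n\Big[p_t\cdot\big(\theta+Q(t)\big)-\min_{p\in\mathcal P}p\cdot\big(\theta+Q(t)\big)\Big].\tag{1}
$$

The queue term of a route is here the sum of its link backlogs. We have set the tradeoff parameter $K$ of [1] to one; a general $K$ corresponds to backlogs in $\{0,K\}$.

A link is *busy* if $Q_e(t)=1$, and a route is *free* if it has no busy link. A slot is *paid* if the selected route is not free. Any pattern of busy links can be produced by cross traffic that is cleared in one slot.

We compare two kinds of backlog process.

- *Exogenous queues.* The sequence $Q(1),\dots,Q(n)$ is fixed before the first slot. It may depend on $\theta$, and the source does not know it in advance.
- *Queue feedback.* A *queue rule* generates $Q(t)$ as a randomized function of $p_1,w(1),\dots,p_{t-1},w(t-1)$. The rule may depend on the network and on $n$, but not on $\theta$. The source may know the rule.

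Throughout, $[k]=\{1,\dots,k\}$, logarithms are natural unless marked, and $c,C_0,C_1$ are positive absolute constants.

## III. The Selective Closing (SC) Queue Rule

The rule uses $B$ blocks. In each block about $W$ routes are free, and one of them is cheaper than the rest by about $\Delta$. Finding it by direct sampling takes on the order of $W/\Delta^2$ slots, and the block ends before that.

If $WB>d$, these discounts cannot be assigned to the routes independently. A discount on one route slightly changes the costs of the others. We call this change *crosstalk*. Under exogenous queues, the source can accumulate the crosstalk seen in early blocks and predict the cheap routes of later blocks. The SC rule prevents this.

### A. Concealing route sets

**Definition 1.** A route set $\mathcal P$ is *$(W,B,\Lambda)$-concealing* if it contains a *bypass* route $p_0$ and routes $p_{b,i}$, for $b\in[B]$ and $i\in[W]$, with the following properties.

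(C1) The bypass shares no link with any other route. There are links $e_1,\dots,e_W$, called *gates*, such that $e_i\in p_{b,j}$ if and only if $i=j$. For each $b$ there is a link set $F_b$ such that the routes of $\mathcal P$ contained in $F_b$ are exactly $p_0,p_{b,1},\dots,p_{b,W}$.

(C2) There is a set $\mathcal I$ containing at least $99\%$ of the vectors $I=(I_1,\dots,I_B)\in[W]^B$. For each $I\in\mathcal I$ there is $\beta^I\in\mathbb R^E$, vanishing on the bypass and the gates, with $\|\beta^I\|_1\le\Lambda$ and

$$
\big|p_{b,i}\cdot\beta^I+\mathbf 1\{i=I_b\}\big|\le B^{-3/2}\quad\text{for all }b,i.\tag{2}
$$

For such a route set, let

$$
\kappa=\frac1{300},\qquad L=\Big\lfloor\frac n{2B}\Big\rfloor,\qquad m=BL,\qquad \Delta=\kappa\sqrt{\frac WL},\qquad q=\frac1{20B}.
$$

For $I\in\mathcal I$ and $b\ge1$, define the crosstalk

$$
c_{b,i}(I)=\Delta\big(p_{b,i}\cdot\beta^I+\mathbf 1\{i=I_b\}\big).
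$$

Put $c_{0,i}(I)=0$. For $I\notin\mathcal I$, put $c_{b,i}(I)=0$ and $\beta^I=0$. In all cases $|c_{b,i}(I)|\le\Delta B^{-3/2}$.

### B. Warm-up

During the first $m$ slots, every link outside the bypass is busy. The rule takes the first $m_0=\lceil m/2\rceil$ of these slots in which the source uses the bypass. For each link $e$ outside the bypass, it averages $w_e(t)$ over those slots to obtain $\tilde\theta_e$. It then computes

$$
a_i=\tilde\theta_{e_i}-\tfrac12,\qquad \hat I_b=\arg\min_{i\in[W]}p_{b,i}\cdot\tilde\theta .\tag{3}
$$

If there are fewer than $m_0$ such slots, the warm-up backlogs are kept until time $n$.

### C. Closing gates between blocks

The next $m$ slots form $B$ blocks of length $L$. Each gate is *open* or *closed*, and a closed gate stays busy. For every open gate, the rule maintains a mean $z_i$ and a precision $\tau_i$. Let $\varphi(\cdot\,;z,\tau)$ be the density of $\mathcal N(z,1/\tau)$.

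The *test* of gate $i$ at the start of block $b$ keeps the gate open with probability

$$
A_{b,i}=(1-q)\,\frac{\varphi\big(x;\,z_i,\,(1+q)\tau_i\big)}{\varphi\big(x;\,z_i+\delta,\,\tau_i\big)},\tag{4}
$$

where $x=a_i+c_{b,i}(\hat I)$ and $\delta=c_{b,i}(\hat I)-c_{b-1,i}(\hat I)$. This is a rejection sampling step, which removes the shift $\delta$ from the surviving gates. Lemma 1 in the Appendix shows that $A_{b,i}\le1$.

**Algorithm 1: The SC rule**

*Initialize:* Run the warm-up and compute (3). Open all gates, with $z_i=0$ and $\tau_i=m/W$.

For $b=1,\dots,B$ do:

*Step 1:* Close every gate that has been used by free routes more than $20m/W$ times.

*Step 2:* Test each remaining open gate by (4), with independent randomness. If it stays open, set $\tau_i\leftarrow(1+q)\tau_i$.

*Step 3:* For $L$ slots, let the busy links be the closed gates and the links outside $F_b$. Whenever the source selects a free route $p_{b,i}$, set

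$$
z_i\leftarrow\frac{\tau_iz_i+C(t)-H/2+\Delta\mathbf 1\{i=\hat I_b\}}{\tau_i+1},\qquad \tau_i\leftarrow\tau_i+1 .
$$

After block $B$, restore the warm-up backlogs.

## IV. Performance Analysis

Our main theorem says that, under the SC rule, the $WB$ routes of a concealing set are as hard to learn as $WB$ unrelated routes, however few links they use.

**Theorem 1.** *Let $\mathcal P$ be $(W,B,\Lambda)$-concealing. Suppose that, for a sufficiently large absolute constant $C_0$,*

$$
\min(H,W)\ge C_0,\qquad C_0\log W\le B\le W,\qquad n\ge C_0(WB)^3(W+\Lambda)^4 .
$$

*Then, under the SC rule, every algorithm has*

$$
R_n\ge\frac{\sqrt{WBn}}{4800}
$$

*for some $\theta$ with $\|\theta-\frac12\mathbf 1\|_1\le\Delta(W+\Lambda)\le\frac14$.*

The proof is given in the Appendix. For comparison, we record two standard upper bounds. They follow the arguments of [19] and of [7], [8], and the Appendix verifies them in our normalization.

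**Proposition 1.** *Let the network have at most $d\ge2$ links and at most $N$ routes, and let $n\ge d^8$.*

*(a) For every queue rule and every $\theta$, a QUCB-type algorithm with one estimate per route has $R_n\le C_1\sqrt{Nn\log(Nn)}+4HN$.*

*(b) There is an algorithm with $R_n\le C_1\sqrt{dn\log(Nn)}\,\log n$ for all exogenous queues and every $\theta$.*

The next theorem shows that (a) cannot be improved by more than $O(\sqrt{\log n})$, even when there are polynomially more routes than links.

**Theorem 2 (a fixed list of routes).** *Let $d$ be sufficiently large and $d\log^2d\le N\le d^{5/4}/\sqrt{\log d}$. There is a network with at most $d$ links and a list of at most $N$ routes with the following property. For every $n\ge d^8$ there is a queue rule under which every algorithm has*

$$
\sup_\theta R_n\ge c\sqrt{Nn}.
$$

*For the largest such $N$, this is $\Omega\big(d^{5/8}\sqrt n/(\log d)^{1/4}\big)$.*

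**Theorem 3 (all paths allowed).** *There are two families of networks with $d\to\infty$, in which $\mathcal P$ is the set of all source–destination paths and every intermediate node has in-degree and out-degree at most two. For each network and each $n\ge d^8$, there is a queue rule under which every algorithm satisfies the corresponding bound below.*

*(a) In the first family, $H=O(\log d)$, $N\le d^3$, and $\sup_\theta R_n\ge e^{c\sqrt{\log d}}\sqrt{dn}$.*

*(b) In the second family, $\sup_\theta R_n\ge d^{1/80}\sqrt{dn\log N}$.*

Both theorems are derived from Theorem 1 in Section V. For $n$ polynomial in $d$, both bounds of Theorem 3 exceed the exogenous upper bound by more than any power of $\log d$. We note three further consequences.

*Blocked links.* On the hard instances the genie always selects a free route. The lower bounds therefore also hold for the plain transmission cost when busy links are unusable, for example when they are occupied by primary users.

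*Linear bandits with fixed features.* In Theorem 2, take the unit vectors $p/\sqrt H$ as actions and $\sqrt H(\theta-\frac12\mathbf 1)$ as the parameter. The parameter has norm at most one, since $n\ge d^8$. An adversary that knows $\theta$, as in [11], can draw $\tilde\theta$ itself. Regret of order $d^{5/8}\sqrt n/(\log d)^{1/4}$ is thus unavoidable even if all features and menus are announced in advance, and the adversary can only delete actions.

*Bounded weights.* On the hard instances, clipping the weights to $[0,1]$ alters a run with probability at most $2nd\,e^{-H/32}$, and alters each mean by at most $2e^{-H/32}$. In Theorems 2 and 3(b), $H$ is at least a power of $d$. For $n$ polynomial in $d$, these two lower bounds therefore also hold, up to constants, for weights supported on $[0,1]$.

## V. Network Constructions

### A. A fixed list of routes: proof of Theorem 2

Let $W=\lfloor d/6\rfloor$ and $B=\lfloor N/d\rfloor$. Connect in series a bundle of $B$ parallel links, a bundle of $W$ parallel gates, and $W$ pairs of parallel links. Label the links of the $j$th pair $(j,+1)$ and $(j,-1)$. Then $H=W+2$. Add a disjoint bypass of $H$ links. The network has $B+4W+2\le d$ links.

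Draw independent uniform vectors $g_{b,i}\in\{\pm1\}^W$. Route $p_{b,i}$ uses link $b$ of the first bundle, gate $e_i$, and link $(j,g_{b,i}(j))$ for each $j$. The list consists of these routes and the bypass, so it has $WB+1\le N$ members. Condition (C1) holds when $F_b$ is obtained from $E$ by deleting the first-bundle links other than $b$.

For $I\in[W]^B$, set

$$
\beta^I(j,\pm1)=\mp\frac1W\sum_{b=1}^B g_{b,I_b}(j),
$$

and let $\beta^I$ vanish elsewhere. Then $\|\beta^I\|_1\le2B$, and

$$
p_{b,i}\cdot\beta^I+\mathbf 1\{i=I_b\}=-\frac1W\sum_{b':\,(b',I_{b'})\ne(b,i)}g_{b,i}\cdot g_{b',I_{b'}} .
$$

Given $g_{b,i}$, the right side is $1/W$ times a sum of at most $WB$ independent signs. By Hoeffding's inequality and a union bound, (2) fails for a fixed $I$ with probability at most $2WB\exp(-W/(2B^4))$. Since $B^4\le d/\log^2d$, this is below $0.01$ for large $d$. Averaging over $I$ shows that some choice of the vectors $g_{b,i}$ satisfies (C2) with $\Lambda=2B$. Fix that choice.

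For large $d$ we have $C_0\log W\le B\le W$ and $C_0(WB)^3(W+2B)^4\le C_0d^{31/4}\le d^8$. Theorem 1 applies, and $WB\ge N/14$. ∎

### B. Networks with all paths allowed: proof of Theorem 3

The previous network has exponentially many paths outside the list. We now use routes with few branching points, and reduce the crosstalk by exact cancellation.

Let $B$ be a prime, let $\mathbb F$ be the field with $B$ elements, and choose integers $\ell\ge10$ and $h$ with

$$
2\ell\le h<B,\qquad \binom h\ell\ge B^{5/2}.\tag{5}
$$

Put $W=B^{2\ell-1}$ and $r=\lceil\log_2B\rceil$. Index the blocks by $b\in\mathbb F$, viewed also as integers $0,\dots,B-1$, and the gates by $i\in\mathbb F^{2\ell-1}$. For $j=0,\dots,h$, let

$$
u'_j=(j,j^2,\dots,j^{2\ell-1})\in\mathbb F^{2\ell-1},\qquad u_j=(1,u'_j)\in\mathbb F^{2\ell}.
$$

By the Vandermonde determinant, any $2\ell$ of the vectors $u_j$ are linearly independent.

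*The network.* The intermediate nodes form layers of $W$ nodes, labeled by $\mathbb F^{2\ell-1}$. Gate $e_i$ joins the source to node $i$ of the first layer. Then come $h$ stages. Stage $j$ consists of:

- $r$ switching steps, indexed by $k=0,\dots,r-1$. In step $k$, node $\nu$ has a *straight* link to node $\nu$ of the next layer, and a *cross* link to node $\nu-2^k(u'_j-u'_{j-1})$.
- One cost step, in which node $\nu$ has a single link $f_{j,\nu}$ to node $\nu$ of the next layer.

The last layer is merged into the destination, and a disjoint bypass of $H$ links is added. Thus

$$
H=1+h(r+1),\qquad d=W+hW(2r+1)+H,\qquad N=1+W2^{hr}.\tag{6}
$$

*Condition (C1).* Let $F_b$ contain the bypass, the gates and all links $f_{j,\nu}$. In switching step $k$ of each stage, let it contain the cross links if bit $k$ of $b$ is one, and the straight links otherwise. Each gate $e_i$ starts exactly one path in $F_b$, which we call $p_{b,i}$. This gives (C1).

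*Condition (C2).* In stage $j$, the path $p_{b,i}$ uses the link $f_{j,\,i-bu'_j}$. So $p_{b,i}$ uses $f_{j,\nu}$ exactly when the point $(b,i)\in\mathbb F^{2\ell}$ lies on the line $(0,\nu)+\mathbb Fu_j$. The indicator of any line in direction $u_j$, with $j\in[h]$, is therefore the function $(b,i)\mapsto p_{b,i}\cdot\beta$, where $\beta$ is the indicator of one link.

For $T\subseteq[h]$, let $U_T=\operatorname{span}\{u_j:j\in T\}$. For $|S|=\ell$, let $D_S$ be the set of combinations of $\{u_j:j\in S\}$ with all coefficients nonzero. The sets $D_S$ are pairwise disjoint, because any $2\ell$ of the $u_j$ are independent. For a point $x\in\mathbb F^{2\ell}$, inclusion–exclusion gives

$$
\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|}\mathbf 1_{x+U_T}=-\mathbf 1_{\{x\}}+(-1)^\ell\,\mathbf 1_{x+D_S}.\tag{7}
$$

Let $\psi_x$ be the average of (7) over all $\ell$-subsets $S$ of $[h]$. By disjointness and (5),

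$$
\big|\psi_x+\mathbf 1_{\{x\}}\big|\le\binom h\ell^{-1}\le B^{-5/2}\quad\text{everywhere.}
$$

For nonempty $T\subseteq S$, the set $x+U_T$ is a disjoint union of $B^{|T|-1}$ lines in one direction $u_j$. Hence $\psi_x(b,i)=p_{b,i}\cdot\beta_x$ for a vector $\beta_x$ supported on the links $f_{j,\nu}$, with $\|\beta_x\|_1\le2^\ell B^{\ell-1}$.

Set $\beta^I=\sum_b\beta_{(b,I_b)}$. Then (2) holds for every $I$, and $\|\beta^I\|_1\le(2B)^\ell\le WB$. The set of all paths is therefore $(W,B,WB)$-concealing. Since $WB\le d^{20/19}$, the horizon condition of Theorem 1 follows from $n\ge d^8$ when $B$ is large. Its other conditions hold for large $B$ under both choices below.

*Part (a).* Take $\ell=\lceil\frac52\log_2B\rceil$ and $h=2\ell$. Then (5) holds because $\binom{2\ell}{\ell}\ge2^\ell$. By (6), both $\log d$ and $H$ are $\Theta(\log^2B)$, and $N\le1+W(2B)^{2\ell}\le d^3$. Moreover,

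$$
\frac{WB}{d}=\Theta\Big(\frac B{\log^2B}\Big)=\exp\big(\Theta(\sqrt{\log d})\big).
$$

Theorem 1 gives the claim.

*Part (b).* Take $\ell=10$ and $h=10\lceil B^{1/4}\rceil$. Then (5) holds because $\binom h{10}\ge(h/10)^{10}$. By (6), $d=\Theta(B^{77/4}\log B)$ and $\log N=\Theta(B^{1/4}\log B)$. Hence

$$
\sqrt{\frac{WB}{d\log N}}=\Theta\Big(\frac{B^{1/4}}{\log B}\Big),
$$

which grows faster than $d^{1/80}$. Theorem 1 gives the claim. ∎

## VI. Conclusion

We showed that tracking a queue-dependent genie from end-to-end observations can be polynomially harder when the queues react to the realized link weights. This happens on a fixed and known network, with binary backlogs and a known queue rule. For long horizons and lists of up to about $d^{5/4}$ routes, shared links give no worst-case benefit beyond logarithmic factors. A guarantee of order $\sqrt{dn\log N}$ must therefore use some property of the queue dynamics or of the topology.

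Two questions remain open. For polynomially many fixed features, the optimal exponent of $d$ in the linear bandit form of the problem lies between our $5/8$ and the $3/4$ of [11]. For networks with polynomially many paths in total, we do not know whether the gap in Theorem 3(a) can be a power of $d$.

## VII. Appendix

### A. Proof of Theorem 1

Put $\rho=\Delta(W+\Lambda)$ and $M=\lceil\Delta m\rceil$, and note that $\Delta^2=\kappa^2WB/m$. For large $C_0$, the assumption on $n$ gives

$$
m\ge\frac n4,\qquad \rho\le\frac14,\qquad M\le2\Delta m\le\frac m4,\qquad M\rho^2\le\frac{2\kappa^3(WB)^{3/2}(W+\Lambda)^2}{\sqrt m}\le0.02.\tag{8}
$$

We first check that the rule is well defined.

**Lemma 1.** *In every test, $A_{b,i}\le1$.*

*Proof.* A tested gate has been used by free routes at most $20m/W$ times. Hence $\tau_i\le(1+q)^B\cdot21m/W\le23m/W$. Also $\delta^2\le4\Delta^2/B^3$, so

$$
\tau_i\delta^2\le\frac{92\kappa^2}{B^2}\le\frac{q^2}2 .
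$$

With $u=x-z_i$, the density ratio in (4) equals

$$
\sqrt{1+q}\,\exp\Big(-\frac{q\tau_iu^2}2-\tau_i\delta u+\frac{\tau_i\delta^2}2\Big)
\le\sqrt{1+q}\,\exp\Big(\frac{(1+q)\tau_i\delta^2}{2q}\Big)\le e^q .
$$

Finally, $(1-q)e^q\le1$. ∎

**Step 1: A stopped algorithm and a prior.**

Fix an algorithm. Its *stopped version* follows it until $M$ paid slots have occurred, and uses the bypass from then on. We analyze the stopped version, and return to the original one in Step 5.

By (8), the stopped version uses the bypass at least $m_0$ times during the warm-up. The route in a slot is chosen before the weights are drawn, and in a bypass slot the other links are not observed by the source. We may therefore draw the $m_0$ weight vectors used for $\tilde\theta$ in advance, independently of all other randomness. The entries of $\tilde\theta-\theta$ are then independent $\mathcal N(0,s^2)$ variables, where

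$$
s^2=\frac1{Hm_0}\le\frac2{Hm},
$$

and they are independent of the noise in the source's observations.

Let $v=W/m$, so that $v>s^2$. Draw $I$ uniformly from $[W]^B$, and independently draw $\alpha_1,\dots,\alpha_W$ i.i.d. from $\mathcal N(0,v-s^2)$. Set

$$
\theta=\tfrac12\mathbf 1+\sum_{i=1}^W\alpha_i\mathbf 1_{e_i}+\Delta\beta^I .
$$

The interaction is well defined for every real vector $\theta$, and we restrict its range below. The variables $a_i$ in (3) are i.i.d. $\mathcal N(0,v)$ and independent of $I$. We have $p_0\cdot\theta=H/2$, and for $I\in\mathcal I$,

$$
p_{b,i}\cdot\theta-H/2=\alpha_i+c_{b,i}(I)-\Delta\mathbf 1\{i=I_b\}.\tag{9}
$$

Write $\omega=(I,\alpha,\tilde\theta)$. Let $\Omega$ be the event that $I\in\mathcal I$ and that, for all $b$ and $i$,

$$
|\alpha_i|\le\Delta/8,\qquad |a_i|\le\Delta/8,\qquad |p_{b,i}\cdot(\tilde\theta-\theta)|<\Delta/4 .
$$

Gaussian tail bounds give, for large $C_0$,

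$$
\Pr(\Omega^c)\le0.01+4We^{-\kappa^2B/128}+2WBe^{-\kappa^2WB/64}\le0.02.\tag{10}
$$

On $\Omega$ we have $\|\theta-\frac12\mathbf 1\|_1\le\rho$. Since $|c_{b,i}(I)|\le\Delta/8$, the quantity (9) is at most $-3\Delta/4$ for $i=I_b$, and at least $-\Delta/4$ otherwise. In particular, $\hat I=I$ on $\Omega$.

**Step 2: Exact concealment in an ideal experiment.**

The *ideal experiment* draws $\omega$ in the same way and runs the same stopped algorithm, with two changes.

- The SC rule uses $I$ in place of $\hat I$.
- The centered observation $C(t)-H/2$ is Gaussian with variance one. Its mean is $X_{b,i}-\Delta\mathbf 1\{i=I_b\}$ if the selected route is a free route $p_{b,i}$, and zero otherwise. Here $X_{b,i}=a_i+c_{b,i}(I)$.

The *history* consists of the algorithm's random seed and all gate closings, selected routes and observations so far. We regard the warm-up as block $0$.

**Lemma 2.** *The following hold in the ideal experiment.*

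*(i) At any time after the tests of block $b$ and before those of block $b+1$, given $I$ and the history, the variables $X_{b,i}$ of the open gates are independent, with laws $\mathcal N(z_i,1/\tau_i)$.*

*(ii) Given $I$ and the history before the tests of a block, the tested gates close independently, each with probability $q$.*

*(iii) Given $I_1,\dots,I_{b-1}$ and the history up to and including the tests of block $b$, the index $I_b$ is uniform on $[W]$ and independent of $(X_{b,i})_{i\text{ open}}$.*

*Proof.* Condition on $I$. Then $z_i$ and $\tau_i$ are functions of the history. The joint density of $a=(a_1,\dots,a_W)$ and the history is a product of the prior densities, one factor per observation, one factor per test, and factors that do not involve $a$. Each factor involves at most one $a_i$. The $a_i$ therefore remain conditionally independent.

We prove (i) and (ii) by induction. During the warm-up, $X_{0,i}=a_i\sim\mathcal N(0,W/m)$, in agreement with the initialization. Within a block, Step 3 of Algorithm 1 is the Gaussian posterior update. Step 1 of Algorithm 1 is determined by the history and carries no further information.

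Just before the test in block $b$, we have $X_{b,i}=X_{b-1,i}+\delta$, so $X_{b,i}$ has density $\varphi(\cdot\,;z_i+\delta,\tau_i)$. Multiplying this density by (4) gives

$$
(1-q)\,\varphi\big(\cdot\,;z_i,(1+q)\tau_i\big).
$$

Thus the gate stays open with probability exactly $1-q$, and $X_{b,i}$ then has the claimed law.

For (iii), use (i) and (ii) to describe the evolution of the history given $I$, with $a$ integrated out. Tests are independent coin flips with closing probability $q$. A free route $p_{b,i}$ returns a centered observation with law

$$
\mathcal N\big(z_i-\Delta\mathbf 1\{i=I_b\},\,1+1/\tau_i\big).
$$

Every other route returns $\mathcal N(0,1)$. The updates of $z_i$ and $\tau_i$ in block $b$ involve $I$ only through $I_b$. The crosstalk appears nowhere in this description.

Consequently, the law of the history through the tests of block $b$, and the values of $z_i,\tau_i$ at that time, depend on $I$ only through $I_1,\dots,I_{b-1}$. The coordinates of $I$ are independent and uniform, so Bayes' rule and (i) give (iii). ∎

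**Step 3: The cheap route is usually missed.**

Call a slot of block $b$ *missed* if gate $I_b$ is open and $p_t\ne p_{b,I_b}$. Let $Z$ be the total number of missed slots.

**Lemma 3.** *In the ideal experiment, $\Pr(Z\ge m/2)\ge0.7$.*

*Proof.* Step 1 of Algorithm 1 closes at most $W/20$ gates in total. By Lemma 2(ii), the tests close at most $BqW=W/20$ gates in expectation. By Lemma 2(iii), gate $I_b$ is therefore closed in block $b$ with probability at most $1/10$.

Fix $b$. Condition on $I_1,\dots,I_{b-1}$, on the history through the tests of block $b$, and on $(X_{b,i})_{i\text{ open}}$. The index $I_b$ is still uniform. Let $P_i$ be the law of the block when $I_b=i$, and let $P_0$ be its law with no discount. Let $T_i$ count the selections of $p_{b,i}$ as a free route. The backlogs are constant within the block, so $\mathrm{KL}(P_0\|P_i)=\Delta^2\,\mathbb E_0[T_i]/2$. Then

$$
\frac1W\sum_{i}\mathbb E_iT_i
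\overset{(a)}{\le}\frac1W\sum_i\Big(\mathbb E_0T_i+\frac{L\Delta}2\sqrt{\mathbb E_0T_i}\Big)
\overset{(b)}{\le}\frac LW+\frac{L\Delta}2\sqrt{\frac LW}
\overset{(c)}{\le}\frac L{20}.
$$

The steps are justified as follows.

(a) This is Pinsker's inequality, together with $0\le T_i\le L$.

(b) This uses $\sum_iT_i\le L$ and the Cauchy–Schwarz inequality.

(c) This uses $\Delta\sqrt{L/W}=\kappa$ and $W\ge C_0$.

Summing over the blocks gives $\mathbb E[m-Z]\le0.15\,m$. Markov's inequality completes the proof. ∎

**Step 4: Comparison with the real experiment.**

Fix $\omega\in\Omega$. Since $\hat I=I$, the two experiments differ only in the means of the observations. By (9), the difference is $\alpha_i-a_i$ on a free route through gate $i$. It is zero on the bypass, and at most $\rho$ in absolute value in a paid slot.

Let $n_i$ be the total number of selections of free routes through gate $i$. Let $\mathrm{KL}_\omega$ be the divergence of the ideal law of the history from the real law, given $\omega$. The chain rule gives

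$$
\mathrm{KL}_\omega\le\frac12\,\mathbb E_{\rm ideal}\Big[\sum_in_i(\alpha_i-a_i)^2\,\Big|\,\omega\Big]+\frac{M\rho^2}2 .\tag{11}
$$

The ideal history depends on $\omega$ only through $(I,a)$. Given $(I,a)$, the variable $a_i-\alpha_i$ is thus independent of $n_i$. It is Gaussian, with mean $s^2a_i/v$ and variance at most $s^2$. If $|a_i|\le\Delta/8$, its second moment is at most

$$
s^2+\frac{s^4\Delta^2}{64v^2}=s^2\Big(1+\frac{s^2}{v}\cdot\frac{\kappa^2B}{64}\Big)\le2s^2,
$$

because $s^2/v\le2/(HW)$ and $B\le W$.

Now bound $\mathbf 1_\Omega$ by $\mathbf 1\{\max_i|a_i|\le\Delta/8\}$, condition on $(I,a)$, and use $\sum_in_i\le m$. From (8) and (11),

$$
\mathbb E[\mathbf 1_\Omega\,\mathrm{KL}_\omega]\le ms^2+0.01\le\frac2H+0.01\le0.02 .
$$

The count $Z$ is the same function of $I$ and the history in both experiments. Pinsker's and Jensen's inequalities, Lemma 3 and (10) yield

$$
\Pr\nolimits_{\rm real}\big(\Omega\cap\{Z\ge m/2\}\big)\ge0.7-0.02-\sqrt{0.01}>\tfrac12 .\tag{12}
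$$

**Step 5: The regret.**

On $\Omega$, a paid slot contributes at least $1-\rho\ge3/4$ to the sum in (1), by comparison with the bypass. A missed slot contributes at least $\Delta/2$, by comparison with $p_{b,I_b}$.

Run the original algorithm and its stopped version with the same randomness, and consider the event in (12). If the stopped version reaches $M$ paid slots, so does the original algorithm, and its loss is at least $3M/4$. Otherwise the two runs coincide, and the loss is at least $Z\Delta/2$. In both cases the loss is at least $\Delta m/4$.

Every term in (1) is nonnegative, and $\|\theta-\frac12\mathbf 1\|_1\le\rho$ on $\Omega$. Averaging over the prior, some $\theta$ with this property satisfies

$$
R_n\ge\frac{\Delta m}8=\frac{\kappa\sqrt{WBm}}8\ge\frac{\sqrt{WBn}}{4800}.
$$

∎

### B. Proof of Proposition 1

Let $\lambda=\log(2Nn^3)$. Each slot contributes at most $2H$ to (1), so an event of probability at most $1/n$ contributes at most $2H$ to $R_n$.

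*Part (a).* Try each route once. Afterwards, select the route that minimizes

$$
\bar C_p+p\cdot Q(t)-\sqrt{2\lambda/T_p},
$$

where $\bar C_p$ is the average of its $T_p$ observations. Under any queue rule, the successive observations of route $p$ can be taken from an i.i.d. $\mathcal N(p\cdot\theta,1)$ sequence. Hence, with probability at least $1-1/n$, we have $|\bar C_p-p\cdot\theta|\le\sqrt{2\lambda/T_p}$ for all routes at all times.

On this event, each later selection of $p$ loses at most $2\sqrt{2\lambda/T_p}$. These losses sum to at most $4\sqrt{2\lambda Nn}$. The initial trials and the failure event add at most $2H(N+1)$.

*Part (b).* We use the layered elimination scheme of [7], [8]. Let $J=\lceil\log_2n\rceil$, $\varepsilon_j=2^{1-j}H$ and $\gamma=1+\sqrt{2\lambda}$. Level $j\in[J]$ keeps its own set of slots $\Psi_j$ and the corresponding ridge estimate, with matrix $V_j=d^{-1}\mathrm{Id}+\sum_{t\in\Psi_j}p_tp_t^\top$.

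In each slot, start at level $1$ with all routes active. At level $j$, proceed as follows.

- If an active route has $\gamma\|p\|_{V_j^{-1}}>\varepsilon_j$, select the first such route and add the slot to $\Psi_j$.
- Otherwise, drop the routes whose estimated cost plus backlog exceeds the active minimum by more than $2\varepsilon_j$, and move to the next level.

After level $J$, select any active route.

Give each level its own independent noise sequence. Since the queues are exogenous, the slots and routes in $\Psi_j$ are determined by the noise at lower levels. Given that noise, the level-$j$ estimation error of a route $p$ is Gaussian. Its standard deviation and its bias are each at most $\|p\|_{V_j^{-1}}$, where the bias bound uses $\|\theta\|_2^2\le d$. With probability at least $1-1/n$, all errors are therefore at most $\gamma\|p\|_{V_j^{-1}}$.

On this event the genie's route is never dropped. A route selected at level $j$ loses at most $8\varepsilon_j$, and a route selected after level $J$ loses at most $8H/n$.

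Let $\Gamma=d\log(1+nH)$. Adding a route $p$ increases $\log\det V_j$ by $\log(1+\|p\|^2_{V_j^{-1}})$, and the total increase is at most $\Gamma$. Hence $|\Psi_j|\min(1,\varepsilon_j^2/\gamma^2)\le2\Gamma$, which gives

$$
\varepsilon_j|\Psi_j|\le\gamma\sqrt{2\Gamma|\Psi_j|}+2\Gamma\varepsilon_j .
$$

Summing over the levels,

$$
R_n\le8\gamma\sqrt{2\Gamma Jn}+32\Gamma H+10H .
$$

The claim follows from $H\le d$ and $n\ge d^8$. ∎
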